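\documentclass[a4paper,10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Sel}{\mathcal S}
\newcommand{\R}{\mathcal R}
\newcommand{\E}{\mathbb E}
\newcommand{\I}{\mathbb I}
\newcommand{\TV}{\mathrm{TV}}

\title{Who Trains First, and How Often?\\
The Price of Staged Training in Learning to Ask}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Learning to Ask (LtA), a selector routes each instance to a standard predictor or to an enriched predictor that uses expert feedback. Sequential LtA fits the enriched predictor first and the other two components afterwards. We determine how far this scheme can be improved by reordering its steps, repeating them, or changing the algorithms inside them. In our model, two modules each know only their own finite hypothesis classes, use samples and messages of size polylogarithmic in the class sizes, and may output ensembles. Suppose that some system in the classes has error at most $\eta$ with query budget $\beta\le1/2$. With $k\ge2$ stages, counted from the first one that trains the selector, the optimal worst-case error is
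\[
(1+o(1))\Big(\frac{\beta\,\eta^{k-1}}{a^a\,b^b}\Big)^{1/k},
\qquad a=\lfloor k/2\rfloor,\quad b=\lfloor (k-1)/2\rfloor,
\]
uniformly in $k$, whenever this quantity is large compared with $\eta$. For fixed $C>10$, guaranteeing error $C\eta$ takes $(1+o(1))\ln(\beta/\eta)/\ln\ln(\beta/\eta)$ stages as $\beta/\eta\to\infty$. With $K$ labels and $\beta\le1/K$, one pass in the original order cannot guarantee less error than guessing at random after each query, even if $\eta=0$. The learner that attains the sharp constant is not practical, but a greedy one attains the same exponent with small ensembles.
\end{abstract}

\section{Introduction}

A decision-support system can often improve a prediction by consulting a person, but it can afford to do so only occasionally. Learning to Ask (LtA), proposed by Pugnana et al.~\cite{lta}, models such a system with a standard predictor $f$, an enriched predictor $g$ that also reads the expert's feedback, and a selector $s$ that chooses between them. Take a hospital in which one team builds a screening model with its referral rule, while another builds a model that reads specialists' reports. The teams can exchange predictions on shared records, but each exchange leads to a new training run. They need to know who should start and how many exchanges are necessary.

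Pugnana et al.\ give two training methods. \textsc{LtA-Joint} minimises one loss over all three components, and they prove that this loss is realisable-consistent. \textsc{LtA-Seq} trains $g$, freezes it, and treats it as the expert in a Learning to Defer (LtD) problem for $(f,s)$. The second method suits the two teams, and it inherits the guarantees of LtD. However, those guarantees are relative to the frozen $g$, and do not compare the result with the best triple $(f,g,s)$.

We make that comparison for every method that alternates between the two parts of the system. The losses, the computation within a stage, and the form of the final predictor are unrestricted. We count stages, and we require that neither part be able to send its entire hypothesis class to the other.

\paragraph{Our contributions.}
All results concern worst-case finite classes in the model of Section~\ref{sec:single}, when some triple has error at most $\eta$ and query rate at most $\beta\le1/2$. First, for $K$ labels and $\beta\le1/K$, we show that every single pass in the order of \textsc{LtA-Seq} has worst-case error at least $(1-1/K)\beta$, even when $\eta=0$ (Theorem~\ref{thm:one}). Then we prove our main result, lower and upper bounds for every larger number of stages whose leading terms agree, including the constant (Theorem~\ref{thm:main}). It follows that one pass in the opposite order suffices when $\eta=0$, whereas no fixed number of stages guarantees error $O(\eta)$ (Corollary~\ref{cor}). Lastly, we attain the optimal exponent with a simple greedy learner (Proposition~\ref{prop:greedy}).

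\section{Background}

An example $(x,h,y)\sim P$ consists of an input, expert feedback, and one of $K\ge2$ labels. Let $\F$, $\G$ and $\Sel$ be classes of standard predictors $f(x)$, enriched predictors $g(x,h)$ and selectors $s(x)\in\{0,1\}$, each of size at most $2^d$. A triple has \emph{query rate} $P(s(x)=1)$ and error
\[
P\big(s(x)=0,\ f(x)\ne y\big)+P\big(s(x)=1,\ g(x,h)\ne y\big).
\]
An instance $(\F,\G,\Sel,P)$ is \emph{$(\eta,\beta)$-feasible} if some triple $(f^*,g^*,s^*)$ in the classes has error at most $\eta$ and query rate at most $\beta$. We call it the \emph{reference triple}. Constrained empirical risk minimisation (ERM) over all triples meets both bounds up to $\epsilon$ with $O(d/\epsilon^2)$ examples. The losses that we find are therefore due to staging.

\paragraph{Further related work.}
The closest work is by Charusaie et al.~\cite{charusaie}, who bound the gap between joint LtD and one particular two-step procedure in terms of VC dimensions. We optimise over all procedures and allow any number of stages. Okati et al.~\cite{okati} alternate between a predictor and a budgeted deferral rule, with a local guarantee. Okoroafor~\cite{okoroafor} shows that exact optimisation over group--hypothesis pairs can be NP-hard although ERM is easy for each class. Our lower bounds are unconditional and also apply to approximate and improper solutions. Regol et al.~\cite{regol} give a consistent surrogate for jointly training two classifiers with nested information, and Montreuil et al.~\cite{montreuil} give one for routing advice to fixed experts. Those results concern the choice of loss rather than the number of stages.

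\paragraph{Other models of limited interaction.}
In distributed learning~\cite{kane}, the parties share a class and split the sample; here they share the sample and split the classes. Collaborative prediction~\cite{collina} lets two parties compete with a joint class under a weak-learning condition, which we do not assume. Round lower bounds are also known for boosting a single weak learner~\cite{lyu}. Our trade-off has the shape of the one for distributed vertex cover in graphs of degree $\Delta$, where a constant factor above two takes $\Theta(\log\Delta/\log\log\Delta)$ rounds~\cite{kmw,bcs}. That model restricts what each vertex sees, and we do not use its results.

Our proofs adapt several known ideas. Hiding one row among decoys and removing messages one at a time comes from pointer chasing and round elimination~\cite{nw,anrw}. One of our distributions is Shearer's extremal measure for the local lemma~\cite{shearer}, on a path. The upper bound uses the decision-list update of~\cite{tosh,globus} and an entropy-increment regularity argument in the style of Tao~\cite{tao}. We prove the versions that we need.

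\section{On the Suboptimality of a Single Pass}
\label{sec:single}

A \emph{$k$-stage learner} has two modules. The \emph{enriched module} knows $\G$, and the \emph{deferral module} knows $\F$ and $\Sel$. Both see the numerical parameters, shared random coins, and the whole training sample, including feedback and labels. Stages are numbered $0,1,\dots,k$. The enriched module acts at even stages and the deferral module at odd stages. Stage $0$ may be left unused, so both orders are covered.

At each stage, the active module performs any computation, broadcasts a message, and fixes a \emph{test function}. The deferral module also fixes a selector $\hat s$ and a predictor $\hat f$ during its stages. On a new input $x$, the system predicts $\hat f(x)$ if $\hat s(x)=0$. Otherwise it obtains $h$ and evaluates the test functions in order. Each receives $(x,h)$ and the outputs of the earlier ones, and broadcasts its own output. The prediction is then a function of the public data and the broadcasts. None of these functions has to belong to the given classes. Broadcasts have lengths fixed in advance, and the \emph{cost} is their total length in bits, for training and one prediction.

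Let $\R_k(\eta,\beta)$ be the infimum of the numbers $r$ for which some $k$-stage learner has expected error at most $r$ and expected query rate at most $\beta$ on every $(\eta,\beta)$-feasible instance. Its sample size and cost must be bounded by a polynomial in $d$, which may depend on $k,K,\eta,\beta,r$ but not on the domain. \textsc{LtA-Seq} follows the schedule $k=1$: it trains $g$ at stage $0$, sends the predictions of $g$, and trains $(f,s)$ at stage $1$.

To see the weakness of this schedule, let the labels and the members of $\G$ be independent random functions. Choose $g^*\in\G$ at random. Let $s^*$ query exactly where $g^*$ happens to be right, and let $f^*$ be right elsewhere and constant on the queried inputs. This triple is perfect. Yet nothing distinguishes $g^*$ until $s^*$ is known, and by then the enriched module has finished.

\begin{theorem}\label{thm:one}
For $0<\beta\le1/K$ and $\eta\ge0$,
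\[
(1-1/K)\beta\ \le\ \R_1(\eta,\beta)\ \le\ (1-1/K)\beta+\eta .
\]
The upper bound is obtained by guessing a uniformly random label after each query.
\end{theorem}

See Appendix~\ref{app:one} for the proof.

\section{Learning to Ask in $k$ Stages}

For $k\ge2$, put $a=\lfloor k/2\rfloor$ and $b=\lfloor(k-1)/2\rfloor$, so that $a+b=k-1$. With $0^0=1$, define
\[
\Phi_k=\Big(\frac{\beta\,\eta^{k-1}}{a^a\,b^b}\Big)^{1/k}.
\]
The first values are $\Phi_2=(\beta\eta)^{1/2}$, $\Phi_3=(\beta\eta^2)^{1/3}$ and $\Phi_4=(\beta\eta^3/4)^{1/4}$. In general, $\Phi_k$ is within absolute constant factors of $\beta^{1/k}\eta^{1-1/k}/k$.

\begin{theorem}\label{thm:main}
Let $K\ge2$, $k\ge2$, $0<\beta\le1/2$ and $\eta\ge0$. For every $\theta\in(0,1/4)$,
\[
\Phi_k-2\eta\ \le\ \R_k(\eta,\beta)\ \le\ \frac{\Phi_k}{1-4\theta}+\Big(2+\frac2\theta\Big)\eta .
\]
The lower bound remains true for any sample size $n(d)$ and any cost up to $2^{d/(2k)}$. The upper bound is approached by learners that skip stage $0$ and use $O(d)$ examples and bits, with constants depending on $k$, $K$, $\theta$ and the accuracy.
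\end{theorem}

The following heuristic explains the formula. At stage 1, the deferral module produces a default label $\bar f(x)$, and the remaining task is to decide where to overrule it. The reference triple has two \emph{vetoes} against overruling, namely $s^*=0$ and $g^*=\bar f$. Together they cover nearly all correct defaults, and only mass $\eta$ of the wrong ones. If wrong defaults have mass $r$, each module can thus veto a fraction $\eta/r$ of them.

A hard instance reveals these vetoes in portions, and each portion can be recognised only after the other module has found the previous one. A portion of relative size $\kappa$ allows only a fraction $\kappa$ of the unresolved correct defaults to survive one more stage. The modules have $a$ and $b$ portions, and equal portions maximise the product. So a mass $\beta(\eta/ra)^a(\eta/rb)^b$ of correct defaults remains confused with the wrong ones. Equating this mass with $r$ gives $r=\Phi_k$. The proof is in Appendices~\ref{app:lower} and~\ref{app:upper}.

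\begin{corollary}\label{cor}
Let $0<\beta\le1/2$.
\begin{itemize}
\item[(a)] $\R_2(0,\beta)=0$, using one deferral stage followed by one enriched stage.
\item[(b)] $\R_k/\Phi_k\to1$ as $\eta/\Phi_k\to0$, uniformly in $k\ge2$. In particular, this holds for fixed $k$ as $\eta/\beta\to0$.
\item[(c)] For fixed $C>10$, the least $k$ with $\R_k(\eta,\beta)\le C\eta$ is $(1+o(1))\frac{\ln(\beta/\eta)}{\ln\ln(\beta/\eta)}$ as $\beta/\eta\to\infty$.
\end{itemize}
\end{corollary}

\subsection{How to Attain the Exponent with Small Ensembles}

The learner behind Theorem~\ref{thm:main} combines a number of hypotheses that is independent of $d$, but our bound on that number grows like a tower in $k$. Giving up a factor $O(k^2)$ in the error avoids this. At each stage, the active module greedily collects vetoes that cover many correct defaults and few wrong ones.

\begin{proposition}\label{prop:greedy}
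For $k\ge2$ and $0<\eta\le\beta\le1/2$, some $k$-stage learner has expected query rate at most $\beta$ and expected error $O(k\beta^{1/k}\eta^{1-1/k})$ on every $(\eta,\beta)$-feasible instance. Its ensemble size, sample size and cost are polynomial in $d$, $k$, $1/\eta$ and $\log K$.
\end{proposition}

\section{Conclusions}

In our model, both the order and the number of training stages limit what sequential LtA can guarantee. Reversing the order of \textsc{LtA-Seq} removes its worst-case failure on realisable instances. On other instances, $k$ stages give error of order $\eta^{1-1/k}$ for fixed $k$ and $\beta$ as $\eta\to0$, and no choice of surrogate loss improves the exponent or the leading constant.

\paragraph{Limitations and future work.}
The hard classes are random. They constrain methods that must work for arbitrary classes, and leave room for methods that exploit a known architecture or share parameters across the two modules. The upper bounds use ensembles and do not bound the computation within a stage. It remains open whether ensembles of polynomial size can attain the sharp constant. We have not optimised the $O(\eta)$ terms, and we do not claim that the number $10$ in Corollary~\ref{cor} is best possible.

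\appendix
\section{Proofs}

Information is measured in nats, and $\TV$ denotes total variation distance.

\subsection{A general lower bound}

A \emph{$k$-chain} is a tuple $(Y,V_1,\dots,V_{k+1})$ of finitely valued random variables such that
\begin{equation}\label{eq:chain}
(V_{t+2},V_{t+4},\dots)\ \text{ is independent of }\ (Y,V_1,\dots,V_t),\qquad t=0,\dots,k-1.
\end{equation}
Applying this at $t+2,t+4,\dots$ shows that $V_{t+2},V_{t+4},\dots$ are also mutually independent. Let $e^*$ be the Bayes error of predicting $Y$ from $V_1,\dots,V_k$, without $V_{k+1}$.

\begin{lemma}\label{lem:chain}
In a $k$-chain, let $f^*$ and $s^*$ be functions of the odd-indexed $V_t$, and let $g^*$ be a function of the even-indexed $V_t$. Suppose that this triple has query rate less than $\beta$, and error either zero or less than $\eta$. Then $\R_k(\eta,\beta)\ge e^*$, even for arbitrary sample size $n=n(d)$ and cost up to $2^{d/(2k)}$.
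\end{lemma}

\begin{proof}
\textbf{Step 1: a random instance.}
Let $N=\lfloor2^{d/k}\rfloor$. Attach an independent copy of the chain to each point of $\{1,\dots,n_0\}$. This gives vectors $\mathbf Y,\mathbf V_1,\dots,\mathbf V_{k+1}$ of length $n_0$. Under $P$, the input $x$ is uniform, $h=x$, and $y=\mathbf Y(x)$.

Table $T_1$ has the single row $\mathbf V_1$. For $t\ge2$, table $T_t$ has $N$ rows. The row at an independent uniform position $J_t$ is the \emph{planted row} $\mathbf V_t$. The other rows have the same law and are independent of everything else. Form $\F,\Sel,\G$ by substituting arbitrary rows of the tables into the formulas for $f^*,s^*,g^*$. Each class has at most $N^k\le2^d$ members. By the law of large numbers, the instance is $(\eta,\beta)$-feasible with probability tending to one as $n_0\to\infty$.

Give the odd tables to the deferral module and the even tables to the enriched module. Publish the test pair $(x,h)$ at the start, and let $\Pi$ consist of this pair, the sample and the coins. Append the outputs of the test functions, and the values $\hat s(x)$ and $\hat f(x)$, to the messages of the stages that fixed them. We obtain messages $M_0,\dots,M_k$ of total length $B\le2^{d/(2k)}+O(\log K)$ which, together with $\Pi$, determine the prediction. Extend each module's strategy arbitrarily to all message histories.

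\textbf{Step 2: two laws for each message.}
Let $\Omega_t$ collect the planted rows and their positions in $T_1,\dots,T_t$, and let $\Omega=(\mathbf Y,\Omega_{k+1})$. Let $\Xi_t$ collect the planted rows and positions in $T_{t+2},T_{t+4},\dots$.

Given $(\Pi,\Omega)$, the tables of the two modules are independent. A history $M_{<t}$ places a separate constraint on each module's tables, namely that its strategy produces its own messages in that history. Hence the law $q_t$ of $M_t$ given $(\Pi,\Omega,M_{<t})$ is obtained as follows: draw the speaker's tables given its planted rows and positions, condition on its own constraint, and apply its strategy. We use this description to define $q_t$ on every history where that constraint has positive probability. In particular, $q_t$ depends on $\Omega$ only through $(\Omega_t,\Xi_t)$.

Let $\bar q_t$ be the law of $M_t$ given $(\Pi,\Omega_t,M_{<t})$, chosen arbitrarily on null histories. Put $e_t=\E\,\TV(q_t,\bar q_t)$. If we replace $q_j$ by $\bar q_j$ at any set of stages, the joint law of $\Pi$, $\Omega$ and the messages moves by at most the sum of the corresponding $e_j$. Indeed, under a stage-by-stage maximal coupling, the first disagreement occurs at a replaced stage $j$ with probability at most $e_j$.

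\textbf{Step 3: bounding $e_t$.}
Make this replacement at all stages before $t$ that belong to the other module, and call the resulting law $H$. By the description of $q_j$, under $H$ the speaker of stage $t$ runs its true strategy on its true tables, against a partner who uses only $(\Pi,\Omega_t)$, the history and fresh coins.

Condition on $(\Pi,\Omega_t)$. By \eqref{eq:chain}, all rows of $T_{t+2},T_{t+4},\dots$ are independent, and each planted row has the same law as the other rows of its table. Thus $J=(J_{t+2},J_{t+4},\dots)$ is uniform and, under $H$, independent of the speaker's tables and $M_{\le t}$ jointly. Writing $T[j]$ for the tuple of rows at positions $j$, we get
\[
I_H(\Xi_t;M_{\le t}\mid\Pi,\Omega_t)
=\operatorname*{avg}_j I_H(T[j];M_{\le t}\mid\Pi,\Omega_t)\le B/N .
\]
For the inequality, partition the position tuples into groups $\{j+i(1,\dots,1)\bmod N:0\le i<N\}$. The $N$ row tuples in a group are independent, so their mutual informations with $M_{\le t}$ sum to at most its entropy, which is at most $B$. If $\Xi_t$ is empty, the information is zero.

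Let $q'_t$ be the law of $M_t$ given $(\Pi,\Omega_t,M_{<t})$ under $H$. By the chain rule,
\[
\E_H\,\mathrm{KL}(q_t\,\|\,q'_t)=I_H(\Xi_t;M_t\mid\Pi,\Omega_t,M_{<t})\le B/N.
\]
Pinsker's inequality and Step 2 give $\E\,\TV(q_t,q'_t)\le\sqrt{B/N}+\sum_{j<t}e_j$ under the true law. By convexity, the same bound holds for $\E\,\TV(\bar q_t,q'_t)$. Therefore
\[
e_t\le2\sqrt{B/N}+2\sum_{j<t}e_j,
\qquad\text{and by induction}\qquad
\sum_{t=0}^k e_t\le3^{k+1}\sqrt{B/N}.
\]

\textbf{Step 4: conclusion.}
Replace $q_t$ by $\bar q_t$ at every stage. The prediction is then independent of $\mathbf Y$ given $(\Pi,\Omega_k)$. If the test point is not in the sample, the law of its label given $(\Pi,\Omega_k)$ is its law given $\mathbf V_1(x),\dots,\mathbf V_k(x)$. So the learner's true error, averaged over instances, is at least
\[
e^*-n/n_0-3^{k+1}\sqrt{B/N}.
\]
Let $n_0\to\infty$, which also removes the infeasible instances, and then let $d\to\infty$.
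\end{proof}

\subsection{Proof of Theorem~\ref{thm:one}}
\label{app:one}

Fix $\beta_0\in(0,\beta)$ and let $A\sim\mathrm{Bernoulli}(K\beta_0)$. Let $Y$ be a uniform label if $A=1$, and a fixed label $y_0$ otherwise. Let $V_2=g^*$ be an independent uniform label. Put $s^*=A\,\I\{g^*=Y\}$, and put $f^*=Y$ if $s^*=0$ and $f^*=y_0$ otherwise. With $V_1=(f^*,s^*)$, this is a $1$-chain. The triple has error zero and query rate $\beta_0$. Given $s^*=1$, the label is uniform, so $e^*=(1-1/K)\beta_0$. Apply Lemma~\ref{lem:chain} and let $\beta_0\to\beta$.

For the upper bound, take enough examples that, with probability at least $1-\epsilon$, the empirical errors and query rates of all rules under consideration are within $\epsilon$ of their true values. At stage 1, choose
\begin{equation}\label{eq:pair}
(\hat f,\hat s)\in\operatorname*{arg\,min}_{(f,s)\in\F\times\Sel}\Pr(s=0,\ f\ne y)
\quad\text{subject to}\quad\Pr(s=1)\le\beta+\epsilon,
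\end{equation}
where $\Pr$ is the empirical distribution. On the good event, the minimum is at most $\eta+\epsilon$. Off that event, impossible choices are replaced by arbitrary ones. Random guessing on $\{\hat s=1\}$ gives expected error at most $\eta+(1-1/K)\beta+O(\epsilon)$.

The expected query rate is at most $\beta+3\epsilon$. Cancelling each query with probability $3\epsilon/(\beta+3\epsilon)$ restores the budget and adds at most $3\epsilon$ to the error. Let $\epsilon\to0$. \qed

\subsection{Proof of Theorem~\ref{thm:main}: lower bound}
\label{app:lower}

We may assume $\eta>0$, and we use only the labels $0$ and $1$. Put $\lambda=\eta/\Phi_k$, so that
\begin{equation}\label{eq:lambda}
\beta\lambda^{k-1}/(a^ab^b)=\Phi_k .
\end{equation}

\textbf{Intervals.}
Divide $[0,\lambda)$ into $a$ equal half-open intervals $S_1,S_3,\dots$, from left to right. If $b>0$, also divide it into $b$ equal intervals $S_2,S_4,\dots$. This defines $S_1,\dots,S_{k-1}$. Two intervals whose indices differ by at least two are disjoint. This is clear if $a=b$ or $b=0$. If $a=b+1\ge2$, then $S_{2i}\subseteq S_{2i-1}\cup S_{2i+1}$, because $(i-1)/(b+1)\le(i-1)/b$ and $i/b\le(i+1)/(b+1)$ for $1\le i\le b$.

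Let $\rho_t=1-e^{-|S_t|}$ for $1\le t<k$, and let $\rho_0=1$ and $\rho_k=0$. Put $p=\prod_{t=1}^{k-1}\rho_t$. We have $ue^{-u/2}\le1-e^{-u}\le u$ for $u\ge0$, and the lengths $|S_t|$ sum to at most $2\lambda$. So \eqref{eq:lambda} gives
\begin{equation}\label{eq:p}
e^{-\lambda}\Phi_k\le\beta p\le\Phi_k,\qquad\text{and also}\qquad 1-p\ge1-\rho_1\ge e^{-\lambda}.
\end{equation}

\textbf{Vetoes.}
Draw $w\sim\mathrm{Bernoulli}(p)$, which will indicate a wrong default. Then draw bits $z_0,\dots,z_{k-1}$ as follows.
\begin{itemize}
\item If $w=0$, draw independent $\xi_t\sim\mathrm{Bernoulli}(\rho_t)$ for $0\le t\le k$, and set $z_t=\xi_t(1-\xi_{t+1})$. Since $\xi_0=1$ and $\xi_k=0$, some $z_t$ equals $1$.
\item If $w=1$, set $z_0=0$ and draw a unit-rate Poisson process on $[0,\lambda)$. For $t\ge1$, let $z_t$ indicate that the process has a point in a fixed subinterval of $S_t$. Its length is chosen so that this has probability $\rho_t(1-\rho_{t+1})\le\rho_t$. All the $z_t$ vanish with probability at least $e^{-\lambda}$.
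\end{itemize}
In either case, for $t\ge1$, the bits $z_t,z_{t+2},\dots$ are mutually independent and jointly independent of $(z_0,\dots,z_{t-2})$. Their marginals are the same in the two cases. Hence
\begin{equation}\label{eq:z}
(z_t,z_{t+2},\dots)\ \text{ is independent of }\ (w,z_0,\dots,z_{t-2}),\qquad t\ge1.
\end{equation}

\textbf{The chain.}
Independently of these variables and of each other, draw fair bits $Y$ and $c$, and a bit $c'\sim\mathrm{Bernoulli}(2\beta)$. Put $A=(1-c)c'$, so that $A=1$ has probability $\beta$. Define
\[
V_1=(A,\ Y\oplus Aw),\qquad V_2=(Y\oplus w\oplus c,\ z_0),\qquad V_{t+2}=z_t\quad(1\le t<k).
\]
Condition \eqref{eq:chain} holds at $t=0$ because $c$ masks $Y$. It holds at $t\ge1$ by \eqref{eq:z}. The reference triple is
\[
f^*=Y\oplus Aw,\qquad s^*=A\prod_{t\text{ odd}}(1-z_t),\qquad
g^*=(Y\oplus w\oplus c)\oplus\prod_{t\text{ even}}(1-z_t).
\]
Its query rate is less than $\beta$. If $A=0$, it predicts correctly. If $A=1$, it predicts $Y\oplus w\oplus\prod_{t=0}^{k-1}(1-z_t)$, which is wrong only if $w=1$ and some $z_t=1$. Its error is thus at most $\beta p(1-e^{-\lambda})<\Phi_k\lambda=\eta$.

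\textbf{The Bayes error.}
Given $A=1$, the variables $V_1,\dots,V_k$ reveal only $Y\oplus w$ and $z_0,\dots,z_{k-2}$. The first of these is independent of $(w,z)$, so predicting $Y$ is equivalent to predicting $w$ from $z_0,\dots,z_{k-2}$.

Consider the pattern $z_0=\dots=z_{k-2}=0$. It occurs together with $w=1$ with probability at least $pe^{-\lambda}$. When $w=0$, it occurs exactly if $\xi_1=\dots=\xi_{k-1}=1$, so it occurs together with $w=0$ with probability $(1-p)p$. By \eqref{eq:p},
\[
e^*\ge\beta pe^{-\lambda}\ge\Phi_ke^{-2\lambda}\ge\Phi_k(1-2\lambda)=\Phi_k-2\eta .
\]
Lemma~\ref{lem:chain} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}: upper bound}
\label{app:upper}

We need a regularity lemma in which the size of the message alphabet does not depend on the complexity $m$ of the tests.

\begin{lemma}\label{lem:reg}
For every $\epsilon>0$ and integer $q\ge2$ there are integers $c(q,\epsilon)$ and $u(q,\epsilon)$ with the following property. On a finite probability space, let $Z$ take at most $q$ values, let $\mathcal A$ be a family of events, and let $m\ge1$. There is a variable $U$, with at most $u(q,\epsilon)$ values and determined by at most $c(q,\epsilon)m$ events of $\mathcal A$, such that
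\[
\E\,\big|\Pr(D\mid U,Z)-\Pr(D\mid U)\big|\le\epsilon
\]
for every Boolean combination $D$ of at most $m$ events of $\mathcal A$.
\end{lemma}

\begin{proof}
Start with an empty tuple $V$ of indicators. While some such $D$ has $I(\I_D;Z\mid V)>\epsilon^2/2$, append to $V$ the indicators of the events defining $D$. Each step increases $I(V;Z)\le\ln q$ by more than $\epsilon^2/2$. So there are at most $c(q,\epsilon)=\lceil2\ln q/\epsilon^2\rceil$ steps.

Partition the simplex on $q$ points into $u(q,\epsilon)$ sets of $\ell_1$-diameter at most $\epsilon$. Let $U$ name the set containing $\mathrm{law}(Z\mid V)$. Then $\mathrm{law}(Z\mid U)$ is within $\epsilon$ of $\mathrm{law}(Z\mid V)$, and Pinsker's inequality gives
\[
\E\|\mathrm{law}(Z\mid V,\I_D)-\mathrm{law}(Z\mid U)\|_1\le2\epsilon .
\]
By Jensen's inequality, we may replace $V$ by $U$ here. The left side then equals $2\,\E|\Pr(D\mid U,Z)-\Pr(D\mid U)|$.
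\end{proof}

Fix $\theta\in(0,1/4)$ and $\tau\in(0,1)$. Throughout, $\Pr$ is the empirical distribution, and $\mu[\phi]$ denotes the integral of $\phi$ against a measure $\mu$. We write $o(1)$ for terms that tend to zero with $\epsilon$, for fixed $k,\theta,\tau$, uniformly over instances and samples. As in Appendix~\ref{app:one}, we work on the event that empirical errors and query rates are $\epsilon$-accurate.

\textbf{Step 1: defaults and vetoes.}
At stage 1, choose $(\hat f,\hat s)$ by \eqref{eq:pair}. Start with $\bar f=\hat f$. While there is a pair $(f,s)$ such that replacing $\bar f$ by $f$ on $\{s=0\}$ lowers $\Pr(\bar f\ne y)$ by more than $\epsilon$, make that replacement. After at most $1/\epsilon$ replacements,
\begin{equation}\label{eq:default}
\Pr(s^*=0,\ \bar f\ne y)\le\Pr(s^*=0,\ f^*\ne y)+\epsilon .
\end{equation}

Let $\mu_+$ and $\mu_-$ be the unnormalised restrictions of $\Pr$ to $\{\hat s=1,\bar f\ne y\}$ and $\{\hat s=1,\bar f=y\}$, respectively. Let the three-valued variable $Z_0$ record whether an example lies in the first set, the second, or neither. The vetoes available at stage $t$ are
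\[
\mathcal A_t=\big\{\{s=0\}:s\in\Sel\big\}\quad(t\text{ odd}),\qquad
\mathcal A_t=\big\{\{g=\bar f\}:g\in\G\big\}\quad(t\text{ even}).
\]
Let $C_t\in\mathcal A_t$ be the veto given by $s^*$ or $g^*$, so that $C_{t+2}=C_t$. Let $O=(C_1\cup C_2)^c$ and $\zeta=\eta+2\epsilon$. Then
\begin{equation}\label{eq:basic}
\mu_+(C_1\cup C_2)\le\zeta,\qquad \mu_+(g^*\ne y)\le\zeta,\qquad
\mu_-(O)\le\zeta,\qquad \mu_-[1]\le\beta+\epsilon .
\end{equation}
For the first two bounds, use \eqref{eq:default} on $\{s^*=0\}$; on $\{s^*=1\}$, the examples counted are errors of the reference triple. The examples counted in the third bound are also its errors.

The deferral module broadcasts the values of $\hat s$ and $\bar f$. At stage 2, the enriched module chooses $\bar g\in\G$ with $\mu_+(\bar g\ne y)\le\zeta$ and broadcasts its values.

\textbf{Step 2: the messages and the prediction.}
At each stage $t=1,\dots,k$, the active module also applies Lemma~\ref{lem:reg} with $\mathcal A=\mathcal A_t$, $m=m_t$ and $Z=(Z_0,U_1,\dots,U_{t-1})$. It broadcasts the sample values of the resulting variable $U_t$. Write $W_t=(U_1,\dots,U_t)$.

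The parameters are set without circularity. First define the alphabet sizes forwards, by $q_1=3$ and $q_{t+1}=q_t\,u(q_t,\epsilon)$. Then define the test sizes backwards, by $m_k=m_{k-1}=1$ and $m_t=1+c(q_{t+2},\epsilon)m_{t+2}$. The tests at stage $t$ therefore include $C_t$, and also its intersection with any event determined by $U_{t+2}$, whatever $U_{t+2}$ turns out to be. For each such test $D$ and each function $\phi$ of $W_t$, the lemma gives
\begin{equation}\label{eq:swap}
\big|\mu_\pm[\phi\,\I_D]-\mu_\pm[\phi\Pr(D\mid U_t)]\big|\le\epsilon\|\phi\|_\infty .
\end{equation}

Each $U_t$ is a lookup table applied to veto indicators, completed arbitrarily on unseen patterns. It can thus be evaluated on a test example without its label. If $\hat s(x)=0$, the system predicts $\hat f(x)$. Otherwise it computes $W_k$, and predicts $\bar g$ if that cell has more $\mu_+$-mass than $\mu_-$-mass, and $\bar f$ if not. Its empirical error is at most
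\begin{equation}\label{eq:err}
2\zeta+\sum_v\mu(v),\qquad\text{where }\mu(v)=\min\{\mu_+(W_k=v),\ \mu_-(W_k=v)\}.
\end{equation}
The learner is now fully specified. Steps 3--6 bound this sum, using the reference triple only in the analysis.

\textbf{Step 3: resolved cells.}
Put $\sigma_t=\Pr(C_t\mid U_t)$ and $\nu_t=\mu_-(O\mid W_t)$, with $\nu_t=0$ on $\mu_-$-null cells. Let
\[
\chi_t=\I\{\sigma_j\le\theta\text{ and }\nu_j\le\theta\text{ for all }j\le t\},
\]
which is a function of $W_t$. Let $F_t$ be the event that $t$ is the first index with $\sigma_t>\theta$. By \eqref{eq:swap}, $\theta\mu_+(F_t)\le\mu_+(F_t\cap C_t)+\epsilon$. The $F_t$ are disjoint, so \eqref{eq:basic} gives $\mu_+(\max_t\sigma_t>\theta)\le\eta/\theta+o(1)$. Splitting in the same way by the first index with $\nu_t>\theta$ gives $\mu_-(\max_t\nu_t>\theta)\le\mu_-(O)/\theta$. Hence
\begin{equation}\label{eq:resolved}
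\mu[1-\chi_k]\le2\eta/\theta+o(1).
\end{equation}

\textbf{Step 4: each portion of a veto is charged once.}
Define $D_t=C_t\cap\{\sigma_{t+2}>\theta\}$ for $1\le t\le k-2$, and $D_{k-1}=C_{k-1}$. Each $D_t$ is a test at stage $t$. Put $\kappa_t=\Pr(D_t\mid U_t)$.

For $t\le k-2$, the event $D_t$ forces $\chi_{t+2}=0$. So the events $\{\chi_t=1\}\cap D_t$, for $t$ of one parity, are disjoint subsets of the same reference veto. By \eqref{eq:swap} and \eqref{eq:basic},
\begin{equation}\label{eq:sum}
\sum_{t<k,\ t\text{ odd}}\mu_+[\chi_t\kappa_t]\le\eta+o(1),\qquad
\sum_{t<k,\ t\text{ even}}\mu_+[\chi_t\kappa_t]\le\eta+o(1).
\end{equation}
Here and below, $t\ge1$. The two sums have $a$ and $b$ terms.

\textbf{Step 5: small portions force fast progress.}
Let $t<k$, and let $\phi\ge0$ be a function of $W_{t+1}$ that is at most $\tau^{-k}$ and vanishes where $\chi_{t+1}=0$. Since $C_t^c\subseteq C_{t+1}\cup O$, applying \eqref{eq:swap} at stage $t+1$ gives
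\[
\mu_-[\phi\,\I_{C_t^c}]\le\mu_-[\phi(\sigma_{t+1}+\nu_{t+1})]+o(1)\le2\theta\,\mu_-[\phi]+o(1).
\]
If $t\le k-2$, apply \eqref{eq:swap} twice at stage $t+2$, using $\theta<1/2$:
\[
\mu_-[\phi\,\I_{C_t\setminus D_t}]
=\mu_-[\phi\,\sigma_{t+2}\I\{\sigma_{t+2}\le\theta\}]+o(1)
\le\mu_-[\phi(1-\sigma_{t+2})]+o(1)
=\mu_-[\phi\,\I_{C_t^c}]+o(1).
\]
If $t=k-1$, then $C_t\setminus D_t$ is empty. In both cases,
\begin{equation}\label{eq:progress}
(1-4\theta)\,\mu_-[\phi]\le\mu_-[\phi\,\I_{D_t}]+o(1).
\end{equation}

Let $\psi_t=\chi_t\prod_{1\le j<t}(\kappa_j+\tau)^{-1}$. Then $\psi_{t+1}\le\psi_t/(\kappa_t+\tau)$, and the right side is a function of $W_t$ bounded by $\tau^{-k}$. Apply \eqref{eq:progress} to $\phi=\psi_{t+1}$, and then \eqref{eq:swap} at stage $t$:
\[
(1-4\theta)\,\mu_-[\psi_{t+1}]
\le\mu_-\Big[\frac{\psi_t\,\I_{D_t}}{\kappa_t+\tau}\Big]+o(1)
=\mu_-\Big[\frac{\psi_t\,\kappa_t}{\kappa_t+\tau}\Big]+o(1)
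\le\mu_-[\psi_t]+o(1).
\]
Since $\mu_-[\psi_1]\le\beta+\epsilon$, we obtain
\begin{equation}\label{eq:product}
\mu_-[\psi_k]\le\beta(1-4\theta)^{-(k-1)}+o(1).
\end{equation}

\textbf{Step 6: unresolved cells.}
Let $\alpha_1$ and $\alpha_2$ be the arithmetic means of $\kappa_t+\tau$ over odd and even $t<k$, respectively. If $b=0$, omit all factors with exponent $b$ or $b/k$ below. The inequality of arithmetic and geometric means gives
\[
\chi_k\le\psi_k^{1/k}(\chi_k\alpha_1)^{a/k}(\chi_k\alpha_2)^{b/k}.
\]
The exponents sum to one, so we may integrate against $\mu$ and apply H\"older's inequality. On functions of $W_k$, the measure $\mu$ is dominated by both $\mu_-$ and $\mu_+$. Use $\mu_-$ and \eqref{eq:product} for the first factor. Use $\mu_+$, $\chi_k\le\chi_t$ and \eqref{eq:sum} for the others. This yields
\begin{equation}\label{eq:holder}
\mu[\chi_k]\le\frac{\beta^{1/k}}{1-4\theta}\Big(\frac\eta a+\tau\Big)^{a/k}\Big(\frac\eta b+\tau\Big)^{b/k}+o(1).
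\end{equation}

\textbf{Step 7: generalisation.}
The output is a lookup table applied to the values of a number of hypotheses that is bounded in terms of $k$ and $\epsilon$. There are $2^{O(d)}$ such rules. By Hoeffding's inequality and a union bound, $O(d)$ examples make all their empirical errors and query rates $\epsilon$-accurate with probability at least $1-\epsilon$. The modules broadcast $O(1)$ bits per example. Restore the exact budget as in Appendix~\ref{app:one}. Finally, combine \eqref{eq:err}, \eqref{eq:resolved} and \eqref{eq:holder}, let $\epsilon\to0$, and then let $\tau\to0$. \qed

\subsection{Proof of Corollary~\ref{cor}}

Part (a) is Theorem~\ref{thm:main} with $\eta=0$. For (b), take $\theta=\sqrt{\eta/\Phi_k}$.

For (c), let $\Lambda=\ln(\beta/\eta)$ and fix $\gamma\in(0,1)$. Since $\ln(a^ab^b)=k\ln k+O(k)$,
\[
\ln(\Phi_k/\eta)=\Lambda/k-\ln k+O(1).
\]
This tends to $+\infty$ uniformly over $2\le k\le(1-\gamma)\Lambda/\ln\Lambda$. So the lower bound excludes these $k$, and $\R_1\ge\R_2$ excludes $k=1$. For $k=\lceil(1+\gamma)\Lambda/\ln\Lambda\rceil$, it tends to $-\infty$. Choosing $\theta<1/4$ with $2+2/\theta<C$ then gives $\R_k\le C\eta$ for large $\Lambda$. \qed

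\subsection{Proof of Proposition~\ref{prop:greedy}}

Run Step 1 of Appendix~\ref{app:upper} with $\epsilon=\eta$, so that $\zeta=3\eta$. Let $L=\lceil(\beta/\eta)^{1/k}\rceil+1$. Call a veto \emph{light} if its $\mu_+$-mass is at most $\zeta$. Both reference vetoes are light, by \eqref{eq:basic}. At each stage $t=1,\dots,k$, pick $L+1$ light vetoes from $\mathcal A_t$, with repetition allowed, each covering as much still uncovered $\mu_-$-mass as possible. Broadcast their indicators. After a query, predict $\bar f$ if a chosen veto applies, and $\bar g$ otherwise.

Let $\delta_t$ be the uncovered $\mu_-$-mass after the first pick of stage $t$. Then $\delta_1\le2\beta$. Each of the next $L$ picks covers at least as much new mass as remains uncovered in $C_t$ at the end of the stage. That remainder is therefore at most $\delta_t/L$. The first pick of stage $t+1$ does at least as well as $C_{t+1}$, and $\mu_-(O)\le\zeta$. Thus $\delta_{t+1}\le\delta_t/L+\zeta$, and $\delta_k\le2\beta L^{1-k}+2\zeta$.

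The chosen vetoes cover $\mu_+$-mass at most $k(L+1)\zeta$. So the empirical error is at most
\[
2\zeta+k(L+1)\zeta+\delta_k=O\big(k\beta^{1/k}\eta^{1-1/k}\big).
\]
The output is a fixed formula in $O(kL+1/\eta)$ hypotheses. Hence $O(d(kL+1/\eta)/\eta^2)$ examples give uniform convergence to within $\eta$, with probability at least $1-\eta$. The cost is $O(kL+\log K)$ bits per example. Restoring the budget as in Appendix~\ref{app:one} adds $O(\eta)$ to the error. \qed

\end{document}
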